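\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\MSO}{\ensuremath{\mathsf{MSO}}}
\newcommand{\MMSO}{\ensuremath{\mathsf{MMSO}}}
\newcommand{\MTL}{\ensuremath{\mathsf{MTL}}}
\newcommand{\NMTL}{\ensuremath{\mathsf{NMTL}}}
\newcommand{\VPTA}{\ensuremath{\mathsf{VPTA}}}
\newcommand{\HA}{\ensuremath{\mathbf{F}_{\omega^\omega}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Un}{\widehat{\mathsf{U}}}
\newcommand{\Si}{\widehat{\mathsf{S}}}
\newcommand{\Tgt}{\mathit{Tgt}}

\title{Timed context-free logics under bounded counterflow width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over finite timed words, punctual future constraints can be decided by well-quasi-orders, and properties of a call stack by tree automata. Their combination in Nested Metric Temporal Logic (\NMTL) is undecidable. We introduce a parameter, \emph{counterflow width}, under which the two methods work together. A behaviour is decomposed along a tree. Each cut is charged for all the successor and stack edges crossing it, but for punctual constraints only in the cheaper of the two directions, which may change from cut to cut. On infinite words, both directions are charged along the single infinite branch. We prove, in the pointwise semantics, that the existence of a model of width at most $k$ is decidable and \HA-complete for monadic second-order logic with guarded metric quantifiers, a logic containing all of \NMTL. This holds for finite and infinite timed words with any number of stacks or queues, and for counterexamples of width at most $k$ in visibly pushdown timed automata. As an application, let an arbitrary \MSO-definable policy say in which directions punctual constraints may travel inside each finite procedure invocation. Satisfiability and model checking for the resulting logic are decidable, with no restriction on width, if and only if the sets of mutually reachable positions have bounded size.
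\end{abstract}

\section{Introduction}

Two methods account for many decidability results on infinite-state systems. The first shows that behaviours, seen as graphs, have bounded tree-width, and then applies tree automata. It explains the good properties of visibly pushdown languages~\cite{AM04} and of the logic \textsf{CaRet}~\cite{AEM04}, and it extends to restricted multi-stack and queue systems~\cite{MP11} and to their timed versions~\cite{AGK18,AGJK19}. The second method finds a well-quasi-order on configurations. It gives the decidability of future Metric Temporal Logic (\MTL) over finite timed words~\cite{OW07,LW08}. The first method does not apply there, because \emph{punctual} constraints, such as ``exactly one time unit later'', draw arbitrarily large grids on a timed word.

\medskip\noindent\textbf{Punctuality and recursion.}
Without recursion, several ways of taming punctuality are known. One can forbid it~\cite{AFH96}, bound the variability~\cite{Wil94} or the duration~\cite{ORW09} of words, or allow it in one time direction over finite words~\cite{OW07,MKP14,KMNP24}. Satisfiability becomes undecidable with both directions~\cite{AH93,MKP13}, or with the future direction over infinite words~\cite{OW06}.

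With recursion, even the future direction over finite words is too much. Quaas~\cite{Qua15} proved that model checking timed visibly one-counter nets against \MTL\ is undecidable. Bozzelli, Murano and Peron~\cite{BMP18} introduced Nested Metric Temporal Logic (\NMTL), whose modalities follow the whole word, the local computation of a procedure, or the call stack. They showed that its future fragment is undecidable over finite words. They also obtained a decidable fragment with one-sided intervals, and asked about the fragment without punctual intervals. In their reduction, punctual constraints copy information forwards, possibly with insertions, and the stack provides a way back along which insertions are detected. This suggests measuring how much punctual information is forced to travel in both directions once the stack has been taken into account.

\medskip\noindent\textbf{Our contribution.}
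We turn this idea into a width parameter. The positions of a word are placed on a binary tree, so that each edge of the tree cuts the word in two. For \emph{counterflow width} at most $k$, a cut may be crossed by at most $k$ successor or stack edges. Punctual constraints may cross it without limit in one direction, and with at most $k$ distinct fractional parts of timestamps in the other. Neither the tree nor the directions are given in advance. For an infinite word the tree has one infinite branch, on which both directions are limited.

Our main result (Theorem~\ref{thm:main}) is that the existence of a model of width at most $k$ is decidable, and complete for the hyper-Ackermannian class \HA. It is proved for monadic second-order logic with guarded metric quantifiers (\MMSO), over timed words carrying arbitrary additional binary relations. There is no syntactic restriction on punctual constraints. Every finite model has finite width, so over finite words the theorem gives an exhaustive hierarchy of decidable under-approximations of full \NMTL. Its first level already contains future \MTL.

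The four restrictions recalled above all imply bounded width, through different trees (Proposition~\ref{prop:classical}). For recursive programs we obtain a dichotomy (Theorem~\ref{thm:policy}). A \emph{policy}, given by untimed \MSO\ formulas, tells each finite invocation whether punctual constraints may move forwards or backwards in its body, and whether they may enter or leave it. The logic of a policy is decidable if and only if the sets of mutually reachable positions have bounded size. Thus some returning procedures can be specified with punctual future constraints, others with punctual past constraints, and all of them with punctual constraints on the ages of their returning callers, even over infinite words. Decidability of \NMTL\ without punctual intervals is a special case. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering
\caption{Satisfiability. The first three rows hold for finite and for infinite words, and also for model checking.}\label{tab}
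\smallskip
\begin{tabular}{lll}
\hline
Logic & Width needed & Status\\
\hline
\MMSO, models of width $\le k$ & $k$ & \HA-complete (Theorem~\ref{thm:main})\\
$\MMSO[\pi]$, policy $\pi$ bounded by $s$ & $\le 5s+6$ & in \HA\ (Theorem~\ref{thm:policy})\\
$\MMSO[\pi]$, policy $\pi$ unbounded & no computable bound & undecidable (Theorem~\ref{thm:policy})\\
future \MTL, finite words & $1$ & decidable \cite{OW07}\\
future \NMTL, finite words & no computable bound & undecidable \cite{BMP18}\\
\hline
\end{tabular}
\end{table}

The proof rests on a class of tree automata in which unboundedly many data values cross each edge, upwards on some edges and downwards on others. The closest earlier models are the top-down alternating register automata of Jurdzi\'nski and Lazi\'c~\cite{JL11} and Figueira~\cite{Fig12}, and the bottom-up automata of Figueira and Segoufin~\cite{FS17}. The new point is that the direction may alternate arbitrarily often along a branch. We also use several existing ideas. The metric quantifier comes from~\cite{HR04,KMP18}, and the untimed part of the width is essentially carving width~\cite{ST94}. Fractional parts of timestamps are treated as ordered data as in~\cite{FHL16,AGJK19}. Binary \MSO\ relations are evaluated along paths as in~\cite{BE97}, and data values in different subtrees are made distinct as in~\cite{Fig12}. Two routine proofs are given in the Appendix.

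\section{Preliminaries}

A \emph{timed word} over a finite set $\mathcal P$ of propositions is a nonempty finite or infinite sequence $w=(\sigma_0,\tau_0)(\sigma_1,\tau_1)\ldots$ with $\sigma_i\subseteq\mathcal P$ and real timestamps $0=\tau_0\le\tau_1\le\cdots$, which are unbounded if $w$ is infinite. An initial delay can be modelled by an idle first action. A \emph{timed graph} is a timed word with irreflexive binary relations $\mu_1,\ldots,\mu_m$ on its positions. These may, for instance, join the writes and reads of stacks or queues. A \emph{link} is a pair of positions $(i,i+1)$ or a pair in some $\mu_h$.

\medskip\noindent\textbf{Nested words.}
Suppose that each position carries exactly one of the propositions $\mathit{call}$, $\mathit{ret}$, $\mathit{int}$. Calls and returns are matched like brackets, and some may remain unmatched. A \emph{timed nested word} is such a word with its matching relation $\mu$. Timed nested words form an \MSO-definable class of timed graphs.

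The \emph{caller} of $i$ is the last call before $i$ that is unmatched or is matched after $i$, if there is one. The \emph{caller path} of $i$ consists of $i$ and its iterated callers. The \emph{abstract successor} of a call is its matching return, if any. For any other position $i$ it is $i+1$, provided that this position exists and is not a return. The \emph{abstract path} of $i$ is the maximal chain of abstract successors through $i$. The \emph{global path} consists of all positions.

The logic \NMTL~\cite{BMP18} has propositions, Boolean connectives, and the modalities $\Un^{\mathsf g}_I,\Un^{\mathsf a}_I,\Si^{\mathsf g}_I,\Si^{\mathsf a}_I,\Si^{\mathsf c}_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The superscript selects the global, abstract or caller path of the current position $i$. The formula $\varphi_1\Un_I\varphi_2$ asks for some $j>i$ on that path such that $\tau_j-\tau_i\in I$, $\varphi_2$ holds at $j$, and $\varphi_1$ holds on the path strictly between $i$ and $j$. The modality $\Si_I$ is its mirror image. \MTL\ with past uses only $\Un^{\mathsf g}$ and $\Si^{\mathsf g}$, and future \MTL\ only $\Un^{\mathsf g}$.

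A \emph{visibly pushdown timed automaton} (\VPTA; see~\cite{BMP18}) is a timed automaton with a stack over a finite alphabet. It pushes at calls, pops at returns, and reads a bottom symbol at unmatched returns. Its clocks start at $0$, and its guards are conjunctions of interval constraints on single clocks. It accepts finite words by final states and infinite words by a B\"uchi condition.

\medskip\noindent\textbf{Trees and complexity.}
A \emph{binary tree} is rooted and possibly infinite, and each node has at most two ordered children. An \emph{arc} is an edge together with a direction. By Rabin's theorem~\cite{Rab69}, \MSO\ formulas over labelled binary trees can be translated into parity tree automata, in primitive recursive time. Finiteness of a set of nodes is \MSO-definable.

The class \HA\ consists of the problems solvable in time $F_{\omega^\omega}(e(n))$ for some multiply recursive $e$, where $F_{\omega^\omega}$ is the fast-growing function of that index. It is closed under primitive recursive reductions and under applying an elementary function to the time bound~\cite{Sch16}. We use the following known facts.
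\begin{itemize}
\item[(F1)] There is a primitive recursive $e$ with the following property. Let $x_0,x_1,\ldots$ be words over $p$ letters such that $|x_i|\le n2^i$ and no word is a scattered subword of a later one. Then the sequence has length at most $F_{\omega^\omega}(e(p+n))$ \cite{SS11,Sch16}.
\item[(F2)] Satisfiability of future \MTL\ over finite words is \HA-hard~\cite{OW07,CS08,Sch16}.
\item[(F3)] Satisfiability of \MTL\ with past over finite words is undecidable~\cite{AH93,MKP13}.
\end{itemize}

\section{One-way token automata}\label{sec:token}

The automata of this section have finitely many registers and an unbounded supply of \emph{tokens}, all holding real numbers. The configuration of a node should be pictured on the edge above it, and its state says in which direction the tokens cross that edge. Only emptiness matters to us, so there is no input alphabet.

\begin{definition}
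A \emph{one-way token automaton} is a tuple $\Au=(S,S_0,\Omega,r,Q,\Delta)$. The finite set $S$ of states is partitioned into \emph{upward}, \emph{downward} and \emph{closed} states, $S_0\subseteq S$ is the set of initial states, and $\Omega:S\to\mathbb N$ assigns priorities. Moreover, $r\ge1$ is the number of registers, $Q$ is a finite set of token names, and $\Delta$ is a finite set of transitions.

A \emph{configuration} is a triple $c=(s,\rho,T)$ with $s\in S$, $\rho\in\Real^r$ and a finite set of tokens $T\subseteq Q\times\Real$, which is empty if $s$ is closed. It is upward, downward or closed as $s$ is. Its \emph{size} $|c|$ is the number of distinct reals in $\rho$ and $T$.

A \emph{transition} is a tuple $(s_0,\ldots,s_n,\xi)$ with $0\le n\le2$. Index $0$ is \emph{incoming} if $s_0$ is downward, and \emph{outgoing} if $s_0$ is upward. An index $i\ge1$ is incoming if $s_i$ is upward, and outgoing if $s_i$ is downward. The formula $\xi(z)$ refers to a real $z$ and to configurations $c_i=(s_i,\rho_i,T_i)$. It is a Boolean combination of order comparisons among $z$ and the registers, and of atoms $(q,z)\in T_i$. Such an atom occurs only positively if $i$ is outgoing, and only negatively if $i$ is incoming.
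\end{definition}

A value is \emph{active} in $(c_0,\ldots,c_n)$ if it is in a register of some $c_i$ or in a token of an incoming $c_i$. The tuple is a \emph{step} if, for some transition with the same states, $\xi(z)$ holds for all active $z$. A \emph{run} is a binary tree of configurations in which each node forms a step with its children. A \emph{derivation} of $c$ is a finite run with root $c$ and no closed configuration. A run is \emph{accepting} if its root has an initial state and no tokens, and one of the following holds:
\begin{itemize}
\item it is a derivation with an upward root;
\item it has exactly one infinite branch, the closed configurations are exactly those on this branch, and the least priority seen infinitely often along it is even.
\end{itemize}

Three properties are immediate from the definition.
\begin{itemize}
\item[(M1)] Steps are preserved by automorphisms of $(\Real,<)$.
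\item[(M2)] Steps are preserved by deleting incoming tokens.
\item[(M3)] Steps are preserved by deleting outgoing tokens whose values are not active.
\end{itemize}

Two configurations are \emph{isomorphic} if an automorphism maps one to the other. We write $c\preceq c'$, and say that $c'$ \emph{dominates} $c$, if deleting some tokens from $c'$ gives a configuration isomorphic to $c$. A finite sequence $c_0,c_1,\ldots$ is \emph{tight} if
\[
c_i\not\preceq c_j\ \text{ for } i<j,\qquad\text{and}\qquad |c_j|\le 3r+2\max_{i<j}|c_i|\ \text{ for all } j,
\]
where $\max\emptyset=0$. In particular $|c_j|\le 6r\cdot2^j$.

Encode $c$ by listing its values in increasing order and writing, for each value, the state of $c$, the registers holding the value and the names of the tokens carrying it. If the code of $c$ is a subword of the code of $c'$, then $c\preceq c'$, because each register occurs exactly once in each code. By (F1), tight sequences have a maximal length $L$, bounded by $F_{\omega^\omega}$ of a primitive recursive function of $|\Au|$. Put $B=6r\cdot2^L$. Every member of a tight sequence has size at most $B$. A run or a step is \emph{small} if all its configurations have size at most $B$.

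We show that small runs suffice. Let $U$ be a finite sequence of upward configurations, and let $\|U\|$ be their maximal size. Consider a step in which each upward child dominates a member of $U$. To \emph{reduce} the step, first delete tokens from each upward child so that it becomes isomorphic to a member of $U$. Then delete all outgoing tokens with inactive values. By (M2) and (M3), the result is a step. A step with an outgoing index has at most two incoming ones, so after reduction
\begin{equation}\label{eq:size}
|c_j|\le 3r+2\max\{|c_i| : i\text{ incoming}\}\qquad\text{for each outgoing } j.
\end{equation}

A \emph{$U$-derivation} of a downward configuration $c$ is a finite tree with root $c$ in which every node is either downward and forms a step with its children, or is an upward leaf dominating a member of $U$.

\begin{lemma}\label{lem:down}
Let $U$ be a tight sequence of upward configurations having small derivations. If a downward configuration $c$ has a $U$-derivation and $|c|\le3r+2\|U\|$, then $c$ has a small derivation.
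\end{lemma}
\begin{proof}
The \emph{rank} of a downward configuration is the least height of a $U$-derivation of it, or $\infty$ if there is none. By (M1) and (M2), $c\preceq c'$ implies that the rank of $c$ is at most that of $c'$. We prove the following statement by induction on the finite rank of $c$: if $U,b_1,\ldots,b_l,c$ is tight, where the $b_j$ are downward and have greater rank than $c$, then $c$ has a small derivation. The lemma is the case $l=0$, since upward and downward configurations are incomparable.

Take the first step of a $U$-derivation of $c$ of least height, and reduce it. This leaves $c$ unchanged, and $|c|\le B$. The upward children now have small derivations, by (M1). A downward child $c'$ has smaller rank than $c$. Hence it dominates none of $b_1,\ldots,b_l,c$, and by~\eqref{eq:size} the sequence $U,b_1,\ldots,b_l,c,c'$ is tight. By induction, $c'$ has a small derivation. Attaching these derivations to the reduced step proves the statement.
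\end{proof}

\begin{lemma}\label{lem:small}
If $\Au$ has an accepting run, then it has a small one.
\end{lemma}
\begin{proof}
Let $U$ be a longest tight sequence of upward configurations having small derivations. We claim that every derivable upward configuration dominates a member of $U$.

Otherwise, choose a counterexample $c$ and a derivation of it with as few nodes as possible. All upward configurations strictly below the root dominate members of $U$. Hence each downward child of the root has a $U$-derivation. Reduce the root step, and let $c'\preceq c$ be its new root. Its downward children still have $U$-derivations, by (M2). By~\eqref{eq:size}, they and $c'$ have size at most $3r+2\|U\|$. So all children have small derivations, by Lemma~\ref{lem:down} and (M1). Since $c'$ dominates no member of $U$, the sequence $U,c'$ is tight. Thus $|c'|\le B$ and $c'$ has a small derivation, contradicting the choice of $U$.

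The root of a finite accepting run has no tokens. By the claim it is isomorphic to a member of $U$, so it has a small derivation. In an infinite accepting run, the subtrees hanging off the infinite branch are derivations, by K\"onig's lemma. By the claim, we can reduce every step on the branch, and the resulting downward children have $U$-derivations. The closed configurations are unchanged and have size at most $r$. The other children have small derivations, by~\eqref{eq:size}, Lemma~\ref{lem:down} and (M1).
\end{proof}

\begin{theorem}\label{thm:token}
The existence of an accepting run of a one-way token automaton is decidable in \HA.
\end{theorem}
\begin{proof}
Compute $L$ by enumerating tight sequences of isomorphism classes. Then enumerate the small steps with values in $\{1,\ldots,3B\}$, and replace each configuration by its isomorphism class. This gives the transitions of a finite tree automaton. Small runs of $\Au$ project to runs of this automaton. Conversely, its runs lift to runs of $\Au$ from the root downwards, by (M1).

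The classes having small derivations are computed by a least fixpoint, which settles finite runs. For infinite runs, draw an edge between two closed classes if some small step has the first as parent and the second as a child, and its other child, if any, has a small derivation. Then look for a cycle with even least priority that is reachable from an initial class. The time is elementary in $L+|\Au|$, and the answer is correct by Lemma~\ref{lem:small}.
\end{proof}

\section{Metric \MSO\ and counterflow width}

The formulas of \MMSO\ over timed graphs are given by
\[
\varphi::= p(x)\mid x<y\mid \mu_h(x,y)\mid x\in X\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\exists X\,\varphi\mid \exists y\in x+I.\ \psi(x,y).
\]
In the \emph{metric quantifier}, $I$ is a nonempty interval with endpoints in $\mathbb Z\cup\{\pm\infty\}$, and $\psi$ is a formula with no free variables, of either order, other than $x$ and $y$. The quantified formula holds at $i$ if $\psi(i,j)$ holds for some position $j$ with $\tau_j-\tau_i\in I$. It is \emph{punctual} if $I$ is a singleton. An occurrence is \emph{positive} if it is under an even number of negations, and \emph{negative} otherwise. A formula without metric quantifiers is \emph{untimed}.

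Abstract and caller paths are definable by untimed formulas. Writing out the semantics therefore embeds \NMTL\ into \MMSO, preserving polarity and punctuality.

A \emph{witness set} of a timed graph $w$ is a set $W$ of pairs $(i,j)$ with $\tau_j-\tau_i\in\mathbb Z$. The \emph{phase} of such a pair is the common fractional part of $\tau_i$ and $\tau_j$. We write $w\models_W\varphi$ if $\varphi$ holds when each positive occurrence of a punctual quantifier, evaluated at $i$, may only choose $j$ with $(i,j)\in W$. All other quantifiers keep their meaning. By monotonicity, $w\models\varphi$ if and only if $w\models_W\varphi$ for some $W$.

\begin{definition}[Counterflow width]\label{def:width}
A \emph{layout} of $w$ is a binary tree with at most one infinite branch, together with an injection of the positions of $w$ into its nodes. An edge separates the positions below it from the others. Its \emph{load} is the number of links having one end on each side. Its \emph{upflow} is the number of distinct phases of pairs $(i,j)\in W$ such that $i$ is below the edge and $j$ is not. Its \emph{downflow} is defined symmetrically. For $k\ge1$, the pair $(w,W)$ has \emph{width at most $k$} if, in some layout,
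\begin{enumerate}
\item every edge has load at most $k$;
\item every edge has upflow at most $k$ \emph{or} downflow at most $k$;
\item every edge of the infinite branch has upflow \emph{and} downflow at most $k$.
\end{enumerate}
\end{definition}

For example, take the timestamps $i/n$ for $0\le i<n^2$, no additional relations, and all pairs $(i,i+n)$ as witnesses. The links and witnesses contain an $n\times n$ grid. The width is nevertheless $1$, since placing the positions in order along a path gives load $1$ and upflow $0$. We study two problems, each over finite or over infinite words, with $k$ part of the input.
\begin{itemize}
\item \emph{$k$-satisfiability:} given a sentence $\varphi$, is there $(w,W)$ of width at most $k$ with $w\models_W\varphi$?
\item \emph{$k$-refutability:} given a \VPTA\ and a sentence $\varphi$, is there $(w,W)$ of width at most $k$ such that $w$ is accepted and $w\models_W\neg\varphi$?
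\end{itemize}

\subsection{Decision procedures for bounded width}

We first replace time by ordered data on the layout, and then build a token automaton.

A \emph{specification} consists of an \MSO\ sentence $\alpha$ over labelled binary trees and finitely many \emph{tests}. The labels declare each edge to be upward, downward or closed. A test is a \emph{demand} $(p,R,\sim)$ or a \emph{prohibition} $(R,\sim)$, where $p$ is a proposition, $R(x,y)$ is an \MSO\ formula, and ${\sim}\in\{<,\le,=,\ge,>\}$. We require that in every model of $\alpha$:
\begin{itemize}
\item[(S1)] there is at most one infinite branch, and an edge is closed exactly when it lies on such a branch;
\item[(S2)] for each test, every node has finitely many $R$-successors.
\end{itemize}
Equip a model of $\alpha$ with a real $d(v)$ for each node $v$ and a set $K(e)$ of at most $k$ reals for each arc $e$. An arc $e$ is \emph{open to $z$} if it follows the declared direction of its edge or if $z\in K(e)$. Closed edges have no declared direction. The result is a \emph{$k$-solution} if the following hold.
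\begin{itemize}
\item For each prohibition $(R,\sim)$, there are no $u,v$ with $R(u,v)$ and $d(v)\sim d(u)$.
\item For each demand $(p,R,\sim)$ and each $u$ labelled $p$, there is $v$ with $R(u,v)$ and $d(v)\sim d(u)$. If $\sim$ is equality, all arcs of the path from $u$ to $v$ must also be open to $d(u)$.
\end{itemize}

\begin{lemma}\label{lem:spec}
From $\varphi$ and $k$ one can compute, in elementary time, a specification that has a $k$-solution if and only if $\varphi$ is $k$-satisfiable.
\end{lemma}
\begin{proof}
\emph{Links.} Mark the nodes of a layout that carry positions, and label them with their propositions. Route each link along the path between its ends, and number the links crossing each edge with distinct numbers from $1$ to $k$. Each node records which numbers on its edges continue one another, which links begin or end there, and to which relations they belong. This takes finitely many labels, and it makes the successor relation and the $\mu_h$ \MSO-definable in the tree. The sentence $\alpha$ states (S1). It also states that the relations so defined are irreflexive and give load at most $k$, and that the successor relation arranges the marked nodes in a nonempty finite sequence or in an $\omega$-sequence, as required. Every untimed formula now translates into an \MSO\ formula over the tree.

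\emph{Timestamps.} Let $M$ bound the absolute values of the finite endpoints in $\varphi$. Label each position $i>0$ by $g_i=\min(\lfloor\tau_i\rfloor-\lfloor\tau_{i-1}\rfloor,M+1)$. Put $N_i=g_1+\cdots+g_i$, and let $d(i)$ be the fractional part of $\tau_i$. For integers $c$ with $|c|\le M$, comparisons of $N_j-N_i$ with $c$ are \MSO-definable, and
\begin{equation}\label{eq:lex}
\tau_j-\tau_i\text{ compares with }c\text{ as }(N_j-N_i,\,d(j))\text{ compares lexicographically with }(c,\,d(i)).
\end{equation}
We add to $\alpha$ that an infinite word has infinitely many positive $g_i$. We also add a prohibition against $d(i+1)<d(i)$ when $g_{i+1}=0$.

Conversely, take labels $g_i$ and arbitrary reals $d(i)$ meeting these two conditions. Fix an increasing bijection $f:\Real\to(0,1)$ and put $\tau_i=N_i+f(d(i))-f(d(0))$. These are the timestamps of a timed word satisfying~\eqref{eq:lex}. Two of them differ by an integer exactly when the corresponding values of $d$ are equal.

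\emph{Metric quantifiers.} For each occurrence $\theta=\exists y\in x+I.\,\psi$ in $\varphi$, take a new proposition $p_\theta$. For a formula $\chi$, let $\chi^\circ$ be the untimed formula obtained by replacing its maximal metric subformulas by their propositions. We add $\varphi^\circ$ to $\alpha$. At every position $x$ we require
\[
p_\theta(x)\to\exists y\in x+I.\,\psi^\circ\quad(\theta\text{ positive}),\qquad
\neg p_\theta(x)\to\neg\exists y\in x+I.\,\psi^\circ\quad(\theta\text{ negative}),
\]
where positive punctual quantifiers are restricted to $W$. If $w\models_W\varphi$, all this holds when each $p_\theta$ is the truth set of $\theta$ under $\models_W$. Conversely, if it holds, induction on subformulas shows that $p_\theta$ implies $\theta$ for positive $\theta$ and is implied by $\theta$ for negative $\theta$. Hence $w\models_W\varphi$.

It remains to express these requirements by tests. Let $R_c(x,y)$ be $\psi^\circ\wedge N_y-N_x=c$. Since the $N_i$ diverge on infinite words, $R_c$ satisfies (S2). If $I=[c,c]$, we use the demand $(p_\theta,R_c,=)$ for positive $\theta$, and the prohibition $(\neg p_\theta(x)\wedge R_c,=)$ for negative $\theta$. If $I$ has endpoints $a<b$, then by~\eqref{eq:lex} the formula $\exists y\in x+I.\,\psi^\circ$ is equivalent to
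\[
\exists y\,(\psi^\circ\wedge a<N_y-N_x<b)\ \vee\ \exists y\,(R_a\wedge d(y)>d(x))\ \vee\ \exists y\,(R_b\wedge d(y)<d(x)).
\]
Here the comparison of data is non-strict at a closed endpoint, and the disjunct of an infinite endpoint is omitted. The first disjunct is an \MSO\ formula. For positive $\theta$, new propositions select a disjunct, which is enforced by $\alpha$ or by a demand. For negative $\theta$, the disjuncts are excluded by $\alpha$ and by prohibitions. Equality demands thus come only from positive punctual quantifiers.

\emph{Width.} Suppose that $w\models_W\varphi$, and take a layout as in Definition~\ref{def:width}. Direct each edge off the infinite branch so that at most $k$ phases cross it the opposite way. For each arc $e$ not following a declared direction, let $K(e)$ be the set of phases crossing along $e$, and let the other sets $K(e)$ be empty. With arbitrary data on unmarked nodes, this is a $k$-solution. Conversely, given a $k$-solution, define $w$ as above. Let $W$ contain one pair $(u,v)$ with an open path for each equality demand and each node $u$ subject to it. Then $w\models_W\varphi$. The pairs crossing along an arc $e$ that follows no declared direction have their values in $K(e)$, so the width is at most $k$.
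\end{proof}

A \emph{walker} is a deterministic finite-state device that moves along simple paths of a tree with annotated nodes. It visits a node $v$ either by starting there or by arriving along an arc $e$ in a state $q$. This information and the annotation of $v$ determine whether it \emph{accepts at $v$}. They also determine its \emph{exits}: one pair $(e',q')$ for each arc $e'$ leaving $v$, other than the reverse of $e$. The following fact is essentially due to Bloem and Engelfriet~\cite{BE97}. Appendix~\ref{app:walker} gives a proof that covers infinite trees.

\begin{lemma}\label{lem:walker}
For each \MSO\ formula $R(x,y)$ one can compute, in primitive recursive time, an \MSO-definable finite annotation and a walker such that $R(u,v)$ holds if and only if the walker, started at $u$ and led along the path to $v$, accepts at $v$.
\end{lemma}

Let $\Tgt(e,q)$ be the set of nodes at which the walker accepts after taking the arc $e$ in state $q$. If $e$ enters $v$, then
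\begin{equation}\label{eq:tgt}
\Tgt(e,q)=\{v:\text{the walker accepts at this visit}\}\ \cup\bigcup_{\text{exits }(e',q')}\Tgt(e',q').
\end{equation}
For the visit that starts at $v$, the right-hand side is the set of $R$-successors of $v$. Call $(e,q)$ \emph{live} if $\Tgt(e,q)$ is finite and nonempty. This property is \MSO-definable. The \emph{depth} of a live pair is the greatest distance from the head of $e$ to a node of $\Tgt(e,q)$. Each exit of a live pair either has no targets or is live and has smaller depth.

\begin{lemma}\label{lem:aut}
From a specification and $k$ one can compute, in primitive recursive time, a one-way token automaton that has an accepting run if and only if the specification has a $k$-solution.
\end{lemma}
\begin{proof}
Take a walker for each test. Extend the label of each node by the annotations, by the declarations of its incident edges, by the live pairs on them, and by a flag for the root. Let $\mathcal B$ be a parity tree automaton for the correctly labelled models of $\alpha$. The token automaton guesses in its states such a tree and a run of $\mathcal B$, from which it takes its priorities. A state is upward, downward or closed according to the edge above the node. The state of the root is closed if the root has a closed edge, and upward otherwise. The root has no edge above it, and the conditions below ignore its tokens.

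The configuration of $v$ has a register for $d(v)$. For each of the two arcs $e$ of the edge above $v$, it has $k$ registers listing $K(e)$, and a register $m_t(e,q)$ for each inequality test $t$ and each state $q$ of its walker. Enlarging $K(e)$ to a nonempty set does no harm. The step at $v$ can read $d(v)$ and the registers of all edges incident to $v$. Some value is always active, so $\xi$ can impose any order constraint on these registers.

\smallskip\noindent\emph{Inequality tests.}
Suppose that $t$ uses $>$ or $\ge$; the other case is dual. For each live $(e,q)$ entering $v$, we require $m_t(e,q)$ to be the maximum of the values $m_t(e',q')$ of the live exits, together with $d(v)$ if the walker accepts. By~\eqref{eq:tgt} and induction on depth, these equations hold exactly when $m_t(e,q)=\max d(\Tgt(e,q))$ for all live pairs. By (S2), the step at $v$ can then tell whether $v$ has $R$-successors and compare their greatest value with $d(v)$. This suffices to check $t$ at $v$, whether it is a demand or a prohibition.

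\smallskip\noindent\emph{Equality tests.}
A \emph{claim} on an edge is a triple $(t,e,q)$, where $t$ is an equality test, $e$ is one of the two arcs of the edge, and $q$ is a state of the walker of $t$. Attached to a value $z$, it asserts that $z$ occurs in $\Tgt(e,q)$ if $t$ is a demand, and that it does not if $t$ is a prohibition. A \emph{note} is a set of claims. Token names are notes, and the state also assigns a note to each register.

Fix $v$ and $z$, and suppose that some of the edges at $v$ have been given notes. The \emph{visits of $t$} are the arrivals $(e,q)$ at $v$ such that $(t,e,q)$ is in one of these notes. The start at $v$ is also a visit of $t$, provided that $z=d(v)$ and, if $t$ is a demand $(p,R,=)$, that $v$ is labelled $p$. The notes are \emph{coherent for $z$ at $v$} if the following hold.
\begin{itemize}
\item[(C1)] At each visit of a demand $t$, either the walker accepts and $z=d(v)$, or there is a live exit $(e',q')$ such that $e'$ is open to $z$ and its edge has a note containing $(t,e',q')$.
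\item[(C2)] At each visit of a prohibition $t$, if the walker accepts then $z\ne d(v)$. Moreover, for each exit $(e',q')$ whose edge has a note, that note contains $(t,e',q')$.
\end{itemize}
We add the following condition to $\xi(z)$:
\begin{quote}
for every selection of at most one token of value $z$ on each incoming edge, there is a selection of exactly one token of value $z$ on each outgoing edge such that the resulting notes are coherent for $z$ at $v$.
\end{quote}
The \emph{resulting note} of an edge is that of the first register of its configuration holding $z$. If no register holds $z$, it is the name of the selected token. If there is neither, the edge has no note. For fixed selections, coherence depends only on the states and on equalities between $z$ and registers. So the condition is a Boolean formula, negative in incoming tokens and positive in outgoing ones, as required.

Call \emph{zones} the components obtained by deleting the closed edges. They are finite, by (S1) and K\"onig's lemma.

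\smallskip\noindent\emph{From a solution to a run.}
The \emph{true note} of $z$ on an edge contains a claim $(t,e,q)$ of a prohibition when $z\notin d(\Tgt(e,q))$. It contains a claim $(t,e,q)$ of a demand when $(e,q)$ is live and some node of $\Tgt(e,q)$ with value $z$ is reached from the head of $e$ by arcs open to $z$. Give the registers their intended values and the true notes of these values. Unused registers get arbitrary values, again with true notes.

For each zone, let $Z$ be the finite set of register values in the steps of its nodes. On each edge of the zone, put one token for each $z\in Z$, named by its true note. Active values lie in $Z$, so the outgoing selection is possible. Whatever the incoming selection, all resulting notes are true, and every arc leaving $v$ and open to $z$ lies on an edge with a note. Conditions (C1) and (C2) now follow from~\eqref{eq:tgt}, (S2) and the definition of a solution.

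\smallskip\noindent\emph{From a run to a solution.}
We modify an accepting run in two stages. The result need not be a run, but it keeps the labelled tree and all register constraints.

First, process the nodes of each zone in a topological order of its directed edges. When $v$ is reached, each incoming edge has at most one token of each value left. For each value that is still active, select these tokens and use $\xi$ to select one token on each outgoing edge. Delete all other outgoing tokens. Afterwards, each value occurring in the configuration of an edge has one resulting note there, the same for both ends. These notes are coherent at every node and for every value, since an inactive value has no visits.

Second, process the nodes in breadth-first order. When $v$ is reached, its configuration is final and those of its children are not. Choose an automorphism that fixes the values in the configuration of $v$ and moves the other values of its children away from the finitely many values in final configurations. Apply it to all configurations strictly below $v$, and declare those of the children final. Register constraints and coherence are preserved. Now each value is introduced only once, in the root configuration or in a single step, and is otherwise inherited from parent to child. Consequently:
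\begin{equation}\label{eq:conn}
\text{if }d(u)=d(v)=z,\text{ then $z$ has a note on every edge between $u$ and $v$.}
\end{equation}

We check the tests for the data so obtained. The inequality tests follow from the register constraints. For an equality demand at $u$, follow the exits provided by (C1) for $z=d(u)$. They are open to $z$ and their depths decrease, so we reach a node with value $z$ at which the walker accepts. Finally, suppose that $u,v$ violate an equality prohibition. By~\eqref{eq:conn} and (C2), each visit of the walker on its way from $u$ to $v$ is a visit of this test for $z=d(u)$. The last one accepts with $z=d(v)$, contradicting (C2).
\end{proof}

\begin{theorem}\label{thm:main}
Over finite words and over infinite words, the following problems for \MMSO\ are \HA-complete: $k$-satisfiability over timed graphs, $k$-satisfiability over timed nested words, and $k$-refutability for \VPTA. Hardness holds already for $k=1$.
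\end{theorem}
\begin{proof}
For timed graphs, the upper bound follows from Lemmas~\ref{lem:spec} and~\ref{lem:aut} and Theorem~\ref{thm:token}. For timed nested words, add the untimed sentence defining them.

For refutability, mark each position with the transition taken there, using new propositions. An untimed sentence checks the letters, the states, the stack symbols and acceptance. For a clock $a$, let $\mathit{last}_a(x,y)$ say that $y$ is the last position before $x$ at which $a$ is reset, or is position $0$ if there is none. A guard $a\in I$ at $x$ says that $\tau_y-\tau_x\in-I$ for this unique $y$. Write $-I$ as an intersection of unbounded intervals $J_1$ and $J_2$. The guard is then the conjunction of the formulas $\exists y\in x+J_h.\,\mathit{last}_a(x,y)$ for $h=1,2$. Thus accepting runs are described by a sentence without punctual quantifiers, and we test its conjunction with $\neg\varphi$ for $k$-satisfiability.

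For hardness, let $\chi$ be a future \MTL\ formula. Consider the sentence saying that all positions are internal and that a marked finite nonempty prefix satisfies $\chi$. If it is satisfiable, $\chi$ has a finite model. Conversely, take a finite model of $\chi$, extended to an infinite word if necessary. Let $W$ consist of the pairs $i<j$ of the prefix at integer distance. Use the path of all positions as a layout, rooted at the last position of the prefix. Its load is $1$, each edge is crossed by $W$ in at most one direction, and the infinite branch is not crossed at all. So the sentence is $1$-satisfiable, and (F2) applies. For refutability, use its negation and a \VPTA\ accepting all words.
\end{proof}

No clause of Definition~\ref{def:width} can be dropped. This is seen by placing the positions in order along a path. If clause~1 ignored the matching links, future \NMTL\ over finite words would need only width $1$, and it is undecidable~\cite{BMP18}. Without clause~2 the same would hold for \MTL\ with past, which is undecidable by (F3). Without clause~3 it would hold for future \MTL\ over infinite words, which is undecidable by~\cite{OW06}.

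\section{Nested metric logics of bounded width}

If the width needed by a class of formulas or words has a computable bound, Theorem~\ref{thm:main} decides ordinary satisfiability. It also decides \emph{model checking}, which asks whether all words accepted by a \VPTA\ satisfy a sentence. The classical restrictions give such bounds, as shown in Appendix~\ref{app:classical}.

\begin{proposition}\label{prop:classical}
Let $W$ be a witness set of a timed nested word $w$.
\begin{enumerate}
\item If $w$ is finite and has no calls, and the pairs of $W$ all point forwards or all point backwards, then the width is $1$.
\item If all timestamps are below an integer $T$, and at most $h$ matching links span any pair $(i,i+1)$, then the width is at most $2T(h+1)$.
\item Suppose that the pairs of $W$ have time distance at most an integer $M\ge1$, and that each closed unit interval contains at most $n$ distinct timestamps of their first components. Then the width is at most $\max(3,4Mn)$. In particular, it is at most $3$ if $W=\emptyset$.
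\end{enumerate}
\end{proposition}

We now let the stack depth, the duration and the density of punctual constraints all be unbounded. A \emph{block} of a nested word is a matched call together with its return, or a single position that belongs to no such pair. The \emph{call tree} consists of the blocks and an additional root. The parent of a block is the block of its caller, or the root if there is no caller. Siblings are ordered by their positions. An \emph{invocation} is the root or a block containing a call. Its \emph{body} consists of the positions in its proper descendants, and the invocation is \emph{finite} if its body is. In a finite word all invocations are finite. In an infinite word the finite ones are the matched calls.

An invocation $v$ owns four kinds of \emph{moves}. A move $\rightarrow$ goes from a child of $v$ to the next child, and $\leftarrow$ to the previous one. A move $\uparrow$ goes from any child of $v$ to $v$, and $\downarrow$ from $v$ to any child.

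\begin{definition}
A \emph{policy} $\pi$ assigns an untimed formula $\eta_m(x)$ to each kind $m\in\{\rightarrow,\leftarrow,\uparrow,\downarrow\}$. The moves of kind $m$ owned by $v$ are \emph{enabled} if $v$ is finite and $\eta_m$ holds at the first position of its body. We write $i\rightsquigarrow j$ if a possibly empty sequence of enabled moves leads from the block of $i$ to the block of $j$.

The logic $\MMSO[\pi]$ consists of the sentences, over any set of propositions containing those of $\pi$, whose punctual quantifiers are all \emph{guarded}, that is, have the form
\[
\exists y\in x+[c,c].\ (x\rightsquigarrow y\wedge\psi(x,y)).
\]
The policy is \emph{bounded by $s$} over finite (resp.\ infinite) words if no such word has more than $s$ positions that are pairwise mutually reachable under $\rightsquigarrow$.
\end{definition}

The relation $\rightsquigarrow$ is definable by an untimed formula, and $\MMSO[\pi]$ is closed under Boolean operations. Its non-punctual quantifiers are unrestricted.

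\begin{lemma}\label{lem:policy}
Suppose that $\pi$ is bounded by $s$, and let $W$ be the set of pairs $i\rightsquigarrow j$ of $w$ at integer time distance. Then $(w,W)$ has width at most $5s+6$.
\end{lemma}
\begin{proof}
We rewire the call tree into a tree $\mathcal T$ of degree at most $3$, with one-way, two-way and closed edges. Let $v$ be an invocation with children $c_1,c_2,\ldots$, and let $D$ be the set of its enabled kinds of moves. Join $v$ and its children by a path, using the first case that applies.
\begin{itemize}
\item If $v$ is infinite, use the path $v,c_1,c_2,\ldots$ with closed edges.
\item If $\uparrow,\downarrow\in D$, use the same path with two-way edges.
\item If $\leftarrow,\rightarrow\in D$, use the same path with two-way edges between the children. Its first edge points to $v$ if ${\uparrow}\in D$, and away from $v$ otherwise.
\item Otherwise, chain the children by one-way edges, pointing right if ${\rightarrow}\in D$ and left if not. If ${\uparrow}\in D$, add an edge from the sink of the chain to $v$. If not, add an edge from $v$ to its source.
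\end{itemize}
This tree has four properties.

(a) Each enabled move can be performed by a walk in $\mathcal T$ that respects directions and avoids closed edges. Hence the path between the blocks of any pair in $W$ does so too.

(b) Deleting an edge detaches from the root some consecutive siblings with their bodies. These positions form an interval closed under matching, so at most two links cross the edge.

(c) The ends of a two-way edge are mutually reachable by enabled moves. Call a connected component under two-way edges a \emph{cluster}. A cluster has at most $s$ positions, hence at most $s+1$ nodes, and at most $s+3$ edges join it to the rest of $\mathcal T$.

(d) An infinite invocation either has infinitely many children, all finite, or has exactly one infinite child, which is its last. So if $w$ is infinite, the closed edges form the only infinite branch of $\mathcal T$. Distinct nodes of this branch lie in distinct clusters.

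Replace each cluster by a new path. In this order, the path has one node for each incident closed edge, one for each entering edge, one for each position of the cluster, and one for each leaving edge. Attach the old edges and place the positions accordingly. Root the result at the first node of the path that replaces the cluster of the root. This is a layout of $w$.

An old edge has load at most $2$ by (b), and by (a) it is crossed by $W$ in at most one direction. One side of a new edge is a union of at most $s+3$ sides of old edges and at most $s$ positions. A position has at most three links, so the load is at most $2(s+3)+3s$. By (a), a pair of $W$ can move backwards along a new path only if both its positions belong to that cluster. Such pairs have at most $s$ phases. Finally, by (d), the infinite branch consists of closed edges and of new edges between the nodes of two closed edges. No pair of $W$ crosses these.
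\end{proof}

\begin{theorem}\label{thm:policy}
Fix a policy $\pi$, and consider either finite or infinite timed nested words.
\begin{enumerate}
\item If $\pi$ is bounded by some $s$, then satisfiability and model checking for $\MMSO[\pi]$ are in \HA. Moreover, only positive punctual occurrences need to be guarded for satisfiability, and only negative ones for model checking.
\item Otherwise, both problems are undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W$ be as in Lemma~\ref{lem:policy}. If the positive punctual occurrences of $\varphi$ are guarded, then $w\models\varphi$ is equivalent to $w\models_W\varphi$. So the first statement follows from Theorem~\ref{thm:main} with $k=5s+6$. For model checking, the same observation is applied to $\neg\varphi$.

Now let $\pi$ be unbounded, and let $\chi$ be a formula of \MTL\ with past over new propositions. Consider the sentence saying that the positions marked by another new proposition form a finite nonempty set, are pairwise mutually reachable, and form a subword satisfying $\chi$. Its punctual quantifiers relate only marked positions, so guarding them does not change its meaning.

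A model of this sentence gives a finite model of $\chi$, after a shift of time. Conversely, suppose that $\chi$ has a model of length $n$. Choose a nested word with $n$ mutually reachable positions, mark them, and copy the labels and timestamps of the model onto them. Extend the timestamps monotonically to the other positions, making them diverge if the word is infinite. This does not affect $\rightsquigarrow$, so the sentence is satisfied. By (F3), satisfiability is undecidable. So is model checking, by negation and a \VPTA\ accepting all words.
\end{proof}

We spell out one instance in the syntax of \NMTL. Write $\ominus\psi$ for $\bot\,\Si^{\mathsf c}_{[0,\infty)}\psi$, which says that the caller satisfies $\psi$. Write $\mathit{mt}$ for $\bot\,\Un^{\mathsf a}_{[0,\infty)}\top$, which holds at a call exactly when it is matched. A proposition $f$ marks the calls of the procedures that are specified with future constraints.

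\begin{corollary}
Over finite and over infinite words, satisfiability and model checking are decidable for the \NMTL\ formulas in which punctual intervals occur only in the following contexts, nested arbitrarily:
\[
\ominus(\mathit{mt}\wedge f)\wedge(\varphi_1\Un^{\mathsf a}_{[c,c]}\varphi_2),\qquad
\ominus(\mathit{mt}\wedge\neg f)\wedge(\varphi_1\Si^{\mathsf a}_{[c,c]}\varphi_2),\qquad
\varphi_1\Si^{\mathsf c}_{[c,c]}(\mathit{mt}\wedge\varphi_2).
\]
For model checking, any punctual modality may in addition occur positively.
\end{corollary}
\begin{proof}
In every finite invocation enable $\uparrow$, together with $\rightarrow$ if it has a call labelled $f$, and with $\leftarrow$ otherwise. The tree $\mathcal T$ in the proof of Lemma~\ref{lem:policy} has no two-way edge. By property (a), this policy is bounded by $2$. In the first two contexts, the witness is in the current block or in a sibling reached in the enabled direction. In the third it is a matched call, so all invocations on the way up to it are finite. Hence the punctual quantifiers can be guarded without changing the meaning of the contexts, and Theorem~\ref{thm:policy} applies.
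\end{proof}

Width also behaves well under concurrency. Suppose that a finite timed graph interleaves several nested words with at most $c$ context switches, and that each witness pair lies within one thread. If each thread has width at most $k$, join their layouts below new nodes carrying no positions. The only additional links are the switches, so the width is at most $k+c$. Theorem~\ref{thm:main} therefore also covers finite context-bounded executions in which each thread follows a bounded policy.

\section{Conclusions}

Well-quasi-order arguments for punctual constraints can be combined with tree decompositions, provided that each cut has a direction in which only boundedly many phases cross it, and that both directions are bounded along the infinite branch. For the logics defined by policies, bounded width accounts exactly for decidability.

We have not proved such a converse for arbitrary \MSO-definable guards, and we leave it open. Our procedure does not recover the elementary bounds known for non-punctual and time-bounded \MTL. It also does not cover the richer metric constructs available over words in~\cite{ORW09,KMP18,KMNP24}. It would be interesting to know whether counterflow width can be defined for those logics so that Theorem~\ref{thm:main} still holds.

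\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:walker}}\label{app:walker}

Take a parity tree automaton accepting the trees with two marks $x,y$ that satisfy $R$. In a run, write the state of each non-root node on the edge above it. For an arc $e$ from $u$ to $v$, consider the component of $u$ after deleting the edge. The \emph{type} of $e$ is the set of states that can be written on this edge and extended to a run on the component. Such a run must respect the transitions at all nodes of the component, the initial condition if it contains the root, and the parity condition on its infinite descending paths.

The parity condition does not depend on finite prefixes, so runs on the components around a node can be glued together. This has two consequences for every node $v$. First, acceptance of the marked tree is determined by the label and marks of $v$ and the types of the arcs entering $v$. Second, the type of an arc leaving $v$ is determined by the label and marks of $v$ and the types of the arcs entering $v$ along its other edges.

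Annotate $v$ with its label, with which of its three possible edges exist, and with the types of its entering arcs in the unmarked tree. This annotation is \MSO-definable. When the walker starts at $u$, its state on an arc is the type of that arc with $x$ placed at $u$ and no other mark. The second consequence gives its exits. The first lets it decide at $v$ whether the tree with $x$ at $u$ and $y$ at $v$ is accepted. \qed

\section{Proof of Proposition~\ref{prop:classical}}\label{app:classical}

For item~1, place the positions in order along a path.

For item~2, the word is finite. Sort its positions by the fractional parts of their timestamps, breaking ties by position, and place them along a path in this order. Each cut splits the positions with timestamps in $[t,t+1)$ into a prefix and a suffix, for every integer $t<T$. So it is crossed by fewer than $2T$ successor links. A crossing matching link spans one of these, so the load is at most $2T(h+1)$. At most one phase occurs on both sides of the cut.

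For item~3, let the parent of a matched return be its call, and let the parent of any other position $i>0$ be $i-1$. Only matched calls can have two children, and one of the two subtrees is then the finite body of the call. So there is at most one infinite branch. The subtree of $i$ is an interval of positions starting at $i$. It ends at the position $j$ just before the first return after $i$ whose matching call precedes $i$, and extends to the end of the word if there is no such return. The only links that can cross the edge above $i$ are $(i-1,i)$, $(j,j+1)$ and a matching link ending at $i$. The first component of a crossing pair of $W$ has its timestamp within distance $M$ of $\tau_i$ or of $\tau_j$. These two ranges are covered by $4M$ closed unit intervals, so both flows are at most $4Mn$. \qed

\end{document}
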